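# The Price of Frozen Random Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A network whose first $k$ layers are random and untrained is still a universal approximator, even when those layers are only as wide as the input. This guarantee says nothing about the size of the trainable part, the *head*. For Gaussian sigmoid layers of width $d$, we determine how that size grows with $k$ in terms of the layers' Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$. If $\lambda_1<0$, an optimal ReLU head has $\exp\big(k\sum_i(\lambda_i-\lambda_d/2)_++o(k)\big)$ affine pieces, while a shallow sigmoid head attains the classical rate with width independent of $k$. Thus ReLU heads become exponentially large at $2\lambda_1=\lambda_d$, before the edge of chaos. If $\lambda_1>0$, both kinds of head have exponential size, even if the sigmoid head may use doubly exponentially large weights. The two transitions occur at weight variances of order $d^{-2}$ and $d^{-1}$. All lower bounds hold almost surely, at constant accuracy, for the target $f(x)=x$.

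## 1 Introduction

Kratsios and Bilokopytov [12] showed that a continuous injective feature map preserves universal approximation. In their Section 3.3 they deduce that all but the last two layers of a sigmoid network can be frozen at Gaussian values. The frozen layers may be arbitrarily many, and may have the same width as the input. We ask how far this can be strengthened: *when do frozen random layers preserve efficient approximation, and what do they cost when they do not?*

The answer has three regimes. The table shows the dependence on the number $k$ of frozen layers, at fixed accuracy.

| Lyapunov exponents | Pieces of a ReLU head | Size of a shallow sigmoid head |
|---|---|---|
| $2\lambda_1<\lambda_d$ | $O(1)$ | $\Theta(k)$, with $O(1)$ neurons |
| $\lambda_d<2\lambda_1<0$ | $e^{\Gamma k+o(k)}$ | $\Theta(k)$, with $O(1)$ neurons |
| $\lambda_1>0$ | $e^{\Theta(k)}$ | $e^{\Theta(k)}$ |

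Here a head of size $B$ has at most $B$ neurons and weights of modulus at most $2^B$, and
$$\Gamma\triangleq\sum_{i=1}^d\max\{\lambda_i-\lambda_d/2,\,0\}.$$

Existing rates for random or partly random features, such as [8, 10, 17], improve as the random layers get wider. The ordered and chaotic phases are studied in [16], and at finite width in [4]. The lower bounds of [6, 16] concern learning or imitating a random network, and [20] studies the loss of information in random ReLU layers. Our head must instead invert the random layers, given their exact output. We know of no earlier result determining the cost of this task.

### Implication: Avoiding Chaos Does Not Make ReLU Heads Efficient

At the usual weight variance $1/d$, the frozen layers are in the ordered phase $\lambda_1<0$. Nevertheless $\Gamma=\frac14d\log d+O(d)$, so a ReLU head with $L$ hidden layers needs width at least $(cd)^{k/(4L)}-1$. The layers flatten the input onto a thin curved sheet, and the head must follow the sheet's curvature to within its thickness.

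### Implication: Smooth Heads Are Exponentially Smaller

Throughout the ordered phase, a polynomial of bounded degree straightens this sheet. A shallow sigmoid head therefore needs only $O(\epsilon^{-d})$ neurons for Lipschitz targets, uniformly in $k$. This is the rate of [13] for networks with no frozen layers.

### Implication: The Guarantee for Standardized Weights Cannot Be Made Efficient

The weights in [12] have variance one. For large $d$ this is in the chaotic phase $\lambda_1>0$. There, no hypersurface of subexponential degree passes exponentially close to a fixed fraction of the features. It follows that both kinds of head must be exponentially large.

Section 2 gives the model and the background. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Random Layers and Their Exponents

Fix $d\ge2$ and $s>0$, and let $\sigma(t)=1/(1+e^{-t})$. Let the entries of the $d\times d$ matrices $A_k$ be $N(0,s^2)$ and those of $b_k\in\mathbb R^d$ be $N(0,1)$, all independent. With $\bullet$ denoting componentwise application, set
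$$S_k(x)\triangleq\sigma\bullet(A_kx+b_k),\qquad \phi_k\triangleq S_k\circ\dots\circ S_1.$$
Almost surely $\phi_k$ is a diffeomorphism onto an open subset of $I\triangleq[0,1]^d$.

The $i$-th *Lyapunov exponent* $\lambda_i$ is the exponential growth rate of the $i$-th singular value of $D\phi_k(x)$. It exists almost surely and depends only on $d$ and $s$ (Lemma B.1).

### 2.2 Heads and Their Cost

Let $K$ be the closed unit ball of $\mathbb R^d$. A *target* is a $1$-Lipschitz map $f:K\to\mathbb R^d$ with $f(0)=0$. A head $h:\mathbb R^d\to\mathbb R^d$ *fits* $f$ if
$$\sup_{x\in K}|h(\phi_k(x))-f(x)|\le\epsilon.$$

A continuous head has *$R$ pieces* if $\mathbb R^d$ is a union of $R$ closed convex polyhedra on each of which it is affine. Heads with finitely many pieces are exactly the ReLU networks [1]. Since $N$ hyperplanes cut $\mathbb R^d$ into at most $(N+1)^d$ cells, a ReLU network with $L$ hidden layers of width $N$ has at most $(N+1)^{dL}$ pieces.

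A *sigmoid head of width $N$* has the form $h(y)=c_0+\sum_{i=1}^Nc_i\,\sigma(w_i\cdot y+t_i)$. It has *size* at most $B$ if $N\le B$ and all its scalar parameters lie in $[-2^B,2^B]$.

Let $\mathrm{Pieces}_k(\epsilon)$, $\mathrm{Width}_k(\epsilon)$ and $\mathrm{Size}_k(\epsilon)$ be the least number of pieces, sigmoid width and sigmoid size that suffice to fit every target. The head may depend on the target and on all frozen weights.

### 2.3 Charts for Tame Sets

An *$r$-chart* is a $C^r$ map $\chi:(0,1)^{d-1}\to I$ whose components satisfy $|\partial^\nu\chi_i|\le\nu!$ for $|\nu|\le r$. "Definable" means definable in the real exponential field, which is o-minimal [18]. We use the following published results.

- **(F1)** [3, Theorem 1]. The zeros in $I$ of a nonzero polynomial of degree $D\ge1$ are covered by the images of at most $C(d,r)D^{C(d)}$ $r$-charts.
- **(F2)** [15]; see also [3, §1.1.2]. For a definable family of subsets of $I$ of dimension less than $d$, the number of $r$-charts needed to cover a member is bounded over the family.
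- **(F3)** [7, Chapter 4]. Definable maps do not increase dimension. A definable set with base of dimension at most $a$ and fibres of dimension at most $b$ has dimension at most $a+b$. A definable subset of $\mathbb R^n$ is null exactly when its dimension is less than $n$.

## 3 Main Results

**Assumption 3.1 (Ordered Phase).** $\lambda_1<0$.

**Assumption 3.2 (Chaotic Phase).** $\lambda_1>0$.

Each theorem holds almost surely, simultaneously for all $\epsilon\in(0,\frac12)$. Every lower bound holds for the single target $f(x)=x$.

**Theorem 3.3 (Exact Exponent for ReLU Heads).** Under Assumption 3.1,
$$\lim_{k\to\infty}\frac1k\log\mathrm{Pieces}_k(\epsilon)=\Gamma.$$
If $2\lambda_1<\lambda_d$, then $\mathrm{Pieces}_k(\epsilon)\le C\epsilon^{-d}$ for a random constant $C$ independent of $k$ and $\epsilon$.

Note that $\Gamma>0$ exactly when $2\lambda_1>\lambda_d$. This threshold does not affect sigmoid heads.

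**Theorem 3.4 (Depth-Free Rate for Sigmoid Heads).** Under Assumption 3.1, $\mathrm{Width}_k(\epsilon)\le C\epsilon^{-d}$ for a random constant $C$ independent of $k$ and $\epsilon$. For fixed $\epsilon$, $\mathrm{Size}_k(\epsilon)=\Theta(k)$.

**Theorem 3.5 (Lower Bounds in the Chaotic Phase).** Under Assumption 3.2, there are $c,C>0$, depending only on $d$ and $s$, such that for all large $k$
$$e^{ck}\le\mathrm{Pieces}_k(\epsilon)\le e^{Ck},\qquad e^{ck}\le\mathrm{Size}_k(\epsilon)\le e^{Ck}.$$
Moreover $\mathrm{Width}_k(\epsilon)\to\infty$, with no restriction on the weights.

### 3.1 Locating the Regimes

**Proposition 3.6 (Exponent Estimates).** Let $s\le1$. With absolute constants throughout,
$$\tfrac12\log(s^2d)-\tfrac14\log(1+s^2d)-C\ \le\ \lambda_1\ \le\ \tfrac12\log(s^2d/16).$$
If also $s^2d\le16$, then
$$2\lambda_1-\lambda_d=\log(sd)+O(1),\qquad\Gamma=\tfrac d2\max\{\log(sd),0\}+O(d).$$

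The next two statements follow by substitution.

**Corollary 3.7 (Critical Variances).** Let $s\le1$. For absolute constants $c,C>0$, the three rows of the table apply when $s\le c/d$, when $C/d\le s<4/\sqrt d$, and when $s\ge C/\sqrt d$, respectively. In particular, Theorem 3.5 applies to the standard Gaussian sigmoid networks of [12] for all large $d$.

**Corollary 3.8 (Variance $1/d$).** Let $s^2=1/d$ and $\epsilon<\frac12$. Almost surely, for large $k$, every ReLU head with $L$ hidden layers of width $N$ that fits the identity satisfies $N+1\ge(cd)^{k/(4L)}$, where $c>0$ is absolute. Sigmoid heads of bounded width fit the identity for every $k$.

**Remark 3.9 (Scope).** We do not treat $\lambda_1=0$, or frozen layers wider than the input. In the chaotic phase we do not identify the exact exponents, and we give no rate for the divergence of $\mathrm{Width}_k$.

## 4 Conclusion

Injectivity decides whether a feature map preserves universality. For frozen Gaussian sigmoid layers, the Lyapunov exponents decide the cost. Sigmoid heads stay small up to the edge of chaos. ReLU heads stay small only up to $2\lambda_1=\lambda_d$, and between these two thresholds their growth rate is exactly $\Gamma$.

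## Broader Impact

These results are theoretical. They show that a frozen representation can retain all information about its input while a small head cannot recover that input uniformly. They should not be read as a privacy guarantee, since anyone who knows the frozen weights can invert the layers one at a time.

## Appendix A: Assumptions and Notation

The model is always that of Section 2.1. Let $\mathbb B$ be the closed ball of radius $\sqrt d$ about the origin, which contains $K$ and $I$. For $x\in\mathbb B$ write
$$x_k=\phi_k(x),\quad z_k=A_kx_{k-1}+b_k,\quad M_k=\operatorname{diag}(\sigma'\bullet z_k)A_k,\quad J_k=J_k(x)=M_k\cdots M_1,$$
with $x_0=x$. Put $\Lambda=\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_d})$. Since $\sigma'(t)\ge e^{-|t|}/4$,
$$\ell_k|x-y|\le|S_k(x)-S_k(y)|\le\|A_k\|\,|x-y|\qquad(x,y\in\mathbb B),\tag{1}$$
where $\ell_k=\min\{1,\ e^{-\sqrt d\|A_k\|-|b_k|}/(4\|A_k^{-1}\|)\}$. Both $1/\ell_k$ and $\|A_k\|$ have finite moments of some positive order.

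A sequence is *tempered* if its norms are at most $e^{o(k)}$. For polynomial maps this refers to the coefficients. The constants $c,C>0$ may change from line to line and never depend on $k$.

Finally, put $\eta=(\frac12-\epsilon)/2$ and $K_0=\eta K$. If $h$ fits the identity, then
$$|h|\le\tfrac12-\eta\ \text{ on }\phi_k(K_0),\qquad|h|\ge\tfrac12+\eta\ \text{ on }\phi_k(\partial K)=\partial\phi_k(K).\tag{2}$$

## Appendix B: Proofs

### B.1 The Ordered Phase

**Lemma B.1.** For each $x\in\mathbb B$, the limits defining the $\lambda_i$ exist almost surely and in $L^1$. They are deterministic and independent of $x$. There is also a deterministic basis $w_1,\dots,w_d$ with the following property. Almost surely there is an invertible matrix $V$, with $i$-th column in $\operatorname{span}(w_1,\dots,w_i)$, such that $U_k\triangleq J_kV\Lambda^{-k}$ and $U_k^{-1}$ are tempered.

*Proof.* Given $x_{k-1}$, the vector $z_k$ is $N(0,(1+s^2|x_{k-1}|^2)\mathrm{Id})$. So the chain $(x_k)$ satisfies Doeblin's condition. Its transition laws and its unique stationary law are all equivalent to Lebesgue measure on $I$. By (1), Oseledets' theorem [14] applies to the stationary chain, and hence for almost every starting point. Taking one step extends it to every starting point. The bound (1) also gives uniform integrability.

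The theorem provides a basis $v_i$ with $\frac1k\log|J_kv_i|\to\lambda_i$, and it gives $\frac1k\log|\det J_k|\to\sum_i\lambda_i$. By Fubini's theorem, some deterministic basis $w_i$ almost surely satisfies $\operatorname{span}(w_1,\dots,w_i)\cap\operatorname{span}(v_{i+1},\dots,v_d)=0$ for all $i$. Take as $i$-th column of $V$ a nonzero vector in $\operatorname{span}(w_1,\dots,w_i)\cap\operatorname{span}(v_i,\dots,v_d)$. Then $U_k$ and $1/\det U_k$ are tempered, and so is $U_k^{-1}$ by Cramer's rule. ∎

Parts (a) and (b) below are a one-sided version of the non-stationary normal forms of [9, 11], where $2\lambda_1<\lambda_d$ is the familiar pinching condition. Part (c) shows that the nonlinear correction is nondegenerate.

**Lemma B.2 (Straightening).** Suppose $\lambda_1<0$. Let $q=\lfloor\lambda_d/\lambda_1\rfloor$ and $j=\#\{i:2\lambda_i>\lambda_d\}$, so that $j\le d-1$. Almost surely there are affine bijections $\alpha_k$ and polynomial maps $Q_k(u)=u+O(|u|^2)$ of degree at most $q$, with $\alpha_k,\alpha_k^{-1},Q_k$ tempered, such that:

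- (a) $\sup_K|\alpha_k\circ\phi_k|\le Ce^{k\lambda_1}$.
- (b) The maps $\psi_k\triangleq\Lambda^{-k}Q_k\circ\alpha_k\circ\phi_k$ are bounded and bi-Lipschitz on $K$, uniformly in $k$.
- (c) Let $H_k$ be the Hessian at $0$ of the last component $Q_{k,d}$. If $j\ge1$, its upper-left $j\times j$ block has determinant of modulus at least $e^{-o(k)}$.

*Proof.* We first work near $x=x^*\triangleq(\frac12,\dots,\frac12)$. Put
$$F_k(u)=U_k^{-1}\big(S_k(x_{k-1}+U_{k-1}u)-x_k\big),\qquad\Phi_k=F_k\circ\dots\circ F_1.$$
Then $\Phi_k(u)=U_k^{-1}(\phi_k(x^*+Vu)-x_k)$, $F_k(0)=0$ and $DF_k(0)=\Lambda$. For each $n\ge1$, the sequence $\sup\|D^nF_k\|$ is tempered.

*Step 1: contraction.* We claim that $\|D\Phi_k\|\le2e^{k\lambda_1}$ on $\{|u|\le\rho\}$ for all $k$, if $\rho>0$ is small. Let $C_i=\sup\|D^2F_i\|$. If the claim holds before time $k$, then
$$\|D\Phi_k\|\le\prod_{i\le k}\big(e^{\lambda_1}+2\rho C_ie^{(i-1)\lambda_1}\big)\le e^{k\lambda_1}\exp\Big(2\rho\sum_{i\ge1}C_ie^{(i-2)\lambda_1}\Big).$$
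The series converges, so a small $\rho$ closes the induction.

*Step 2: polynomial coordinates.* We construct tempered $Q_k$, $k\ge0$, such that
$$E_k\triangleq Q_k\circ F_k-\Lambda Q_{k-1}=O(|u|^{q+1}).$$
Proceed by increasing degree. Let $c_k$ be the coefficient of $u^\nu$ in the $i$-th component of $Q_k$, where $2\le|\nu|\le q$. The condition on it reads
$$e^{\nu\cdot\lambda}c_k+r_k=e^{\lambda_i}c_{k-1}.$$
Here $r_k$ is a fixed polynomial in the lower-degree coefficients of $Q_k$ and the Taylor coefficients of $F_k$, so it is tempered. If $\nu\cdot\lambda\ge\lambda_i$, solve forward from $c_0=0$. Otherwise take $c_{k-1}=e^{-\lambda_i}\sum_{n\ge0}e^{n(\nu\cdot\lambda-\lambda_i)}r_{k+n}$. Both solutions are tempered.

Let $\Psi_k=\Lambda^{-k}Q_k\circ\Phi_k$, so that $\Psi_0=Q_0$ and $\Psi_k-\Psi_{k-1}=\Lambda^{-k}E_k\circ\Phi_{k-1}$. By Step 1 and Taylor's theorem,
$$\sup_{|u|\le\rho}\|D\Psi_k-D\Psi_{k-1}\|\le\rho^q\,e^{k((q+1)\lambda_1-\lambda_d)+o(k)}.$$
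This is summable because $(q+1)\lambda_1<\lambda_d$. After shrinking $\rho$, we have $\|D\Psi_k-\mathrm{Id}\|\le\frac12$ on $\{|u|\le\rho\}$ for all $k$.

*Step 3: curvature.* Let $j\ge1$. Then $q\ge2$, so $D^2\Psi_k(0)$ does not depend on $k$. Differentiating $Q_{k,d}\circ\Phi_k=e^{k\lambda_d}\Psi_{k,d}$ twice gives
$$(H_k)_{ab}=-e^{-k(\lambda_a+\lambda_b)}\partial_a\partial_b\Phi_{k,d}(0)+O(e^{-ck})\qquad(a,b\le j).\tag{3}$$

Let $O=(o_1,\dots,o_d)$ be the Gram–Schmidt orthonormalization of $J_{k-1}w_1,\dots,J_{k-1}w_d$. It depends only on the first $k-1$ layers. Define
$$T_k=\Big(o_d^\top M_k^{-1}D^2\phi_k(x^*)\big[J_{k-1}^{-1}o_a,\,J_{k-1}^{-1}o_b\big]\Big)_{a,b\le j}.$$
We compare $T_k$ with the main term of (3). The covectors $o_d^\top M_k^{-1}$ and $e_d^\top U_k^{-1}$ have the same kernel and have norms $e^{\pm o(k)}$. The families $(J_{k-1}^{-1}o_a)_{a\le j}$ and $(e^{-k\lambda_a}Ve_a)_{a\le j}$ are bases of the same space. Their images under $J_k$ are $(M_ko_a)$ and $(U_ke_a)$, whose singular values are $e^{\pm o(k)}$. So the two determinants agree in modulus up to a factor $e^{\pm o(k)}$. As $H_k$ is tempered, it suffices to prove $|\det T_k|\ge e^{-o(k)}$.

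The matrix $G=A_kO$ has the law of $A_1$ and is independent of the earlier layers. The chain rule and $\sigma''/\sigma'=1-2\sigma$ give
$$T_k=T'+\sum_{i=1}^dt_i\,(G^{-1})_{di}\,\xi_i\xi_i^\top,\qquad t_i=1-2\sigma(z_{k,i}),\quad\xi_i=(G_{i1},\dots,G_{ij})^\top,$$
where $T'$ depends only on the earlier layers. Hence $\det T_k$ is affine in each $t_i$, and its coefficient of $t_1\cdots t_j$ is
$$X_k=\det(\xi_1,\dots,\xi_j)^2\prod_{i\le j}(G^{-1})_{di}.$$
This is a fixed nonzero rational function of $G$. So $\log|X_k|$ is integrable with law independent of $k$, and $|X_k|\ge e^{-o(k)}$ almost surely.

Given $A_k$ and the earlier layers, the $t_i$ are independent, with densities at most $Ce^{\sqrt d\|A_k\|}$. If $t$ has density at most $D$, then $\mathbb P(|at+b|<\tau|a|)\le2D\tau$. Applying this to $t_1,\dots,t_j$ in turn and averaging over $A_k$ yields $\mathbb P(|\det T_k|<\tau^j|X_k|)\le C\tau$. Take $\tau=k^{-2}$ and apply the Borel–Cantelli lemma.

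*Step 4: passing to $K$.* Choose $r_*>0$ so that, with positive probability, the set $x^*+V\{|u|\le\rho\}$ contains the ball $B_*$ of radius $r_*$ about $x^*$. Consider the event that this holds for the layers $n+1,n+2,\dots$ and that $S_n(\mathbb B)\subset B_*$. The second condition holds when $A_n$ and $b_n$ are small, and it is independent of the first. So the event has positive probability. By ergodicity of the shift, it almost surely occurs for some $n$.

Apply Steps 1–3 to the layers after $n$. For $k>n$, use their polynomial $Q_{k-n}$ and their affine map $y\mapsto U_{k-n}^{-1}(y-x_{k-n})$. For $k\le n$, use identity maps. Since $\phi_1,\dots,\phi_n$ are bi-Lipschitz on $K$, properties (a)–(c) follow. ∎

Part (ii) of the next lemma is a variant of Mhaskar's construction [13].

**Lemma B.3 (Two Approximants).** Let $P:\mathbb R^d\to\mathbb R^d$ be a polynomial map.

- (i) Let $W\subset I$ be a union of $n$ dyadic cubes of side $2^{-l}$. Some head with $O((l+1)n)$ pieces is within $C4^{-l}\sup_I\|D^2P\|$ of $P$ on $W$.
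- (ii) Suppose $P$ has degree $D\ge1$ and coefficients at most $2^L$ in modulus, where $L\ge0$. Some sigmoid head of width $(D+1)^d$, with parameters at most $2^{CD(D+L+\log(1/\epsilon))}$, is within $\epsilon$ of $P$ on $I$.

*Proof.* (i) Use the standard triangulation of the dyadic grid. Interpolate $P$ at the vertices in $W$, and zero at all other vertices. Taylor's theorem gives the error bound. The interpolant is supported on at most $3^dn$ cubes in $[-1,2]^d$. The rest of $[-1,2]^d$ is a union of $O((l+1)n)$ dyadic cubes, each a unit cube or a child of an ancestor of one of the supporting cubes. The exterior is a union of $2d$ half-spaces.

(ii) Replace each variable $y_i$ by $(e^{\tau y_i}-1)/\tau$, which moves it by at most $\tau$ when $\tau\le1$. The error is below $\epsilon/2$ with $\log(1/\tau)=C(D+L+\log(1/\epsilon))$. The result is a combination of the functions $e^{\tau\nu\cdot y}$, $|\nu|\le D$, with coefficients at most $2^{L+CD}\tau^{-D}$. Now use $|e^T\sigma(t-T)-e^t|\le e^{2t-T}$ with $T=CD\log(1/\tau)$. ∎

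**Proof of Theorem 3.3.**

*Lower bound.* Curvature is a standard source of lower bounds for ReLU networks [19]. Here it limits the volume of convex subsets of the feature set. We may assume $j\ge1$, since otherwise $\Gamma=0$.

Let $h$ have $R$ pieces and fit the identity. The intersection of a piece with $\{|h|\le\frac12\}$ is convex, and by (2) it misses $\partial\phi_k(K)$. If it meets $\phi_k(K)$, it is therefore contained in $\phi_k(K)$. So $\alpha_k\phi_k(K_0)$ is covered by $R$ compact convex subsets of $\alpha_k\phi_k(K)$. By Lemma B.2(a), $DQ_k$ is exponentially close to $\mathrm{Id}$ on $\alpha_k\phi_k(K)$. Hence (b) gives
$$\operatorname{vol}\big(\alpha_k\phi_k(K_0)\big)\ge c\,e^{k\sum_i\lambda_i}.\tag{4}$$

Let $\mathcal C\subset\alpha_k\phi_k(K)$ be compact and convex, with positive volume. By John's theorem it contains an ellipsoid $u_0+TK$ with $\operatorname{vol}\mathcal C\le C|\det T|$. By (b), the polynomial $v\mapsto\Lambda^{-k}Q_k(u_0+Tv)$ is uniformly bounded on $K$. Its degree is at most $q$, so its coefficients are uniformly bounded too.

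Put $N=DQ_k(u_0)$, $\widetilde T=NT$ and $\widetilde H=N^{-\top}D^2Q_{k,d}(u_0)N^{-1}$. The linear and quadratic coefficients give
$$\|\Lambda^{-k}\widetilde T\|\le C,\qquad e^{-k\lambda_d}\|\widetilde T^\top\widetilde H\widetilde T\|\le C.$$
Also $\widetilde H-H_k$ is exponentially small, uniformly in $\mathcal C$. Fix $\kappa>0$, let $\Pi$ be the projection onto the last $d-j$ coordinates, and set
$$\Xi=e^{-k\lambda_d}\widetilde H+e^{\kappa k}\Lambda^{-k}\Pi\Lambda^{-k}.$$
Then $\|\widetilde T^\top\Xi\widetilde T\|\le Ce^{\kappa k}$.

Let $\mu_i=\min\{\lambda_i,\lambda_d/2\}$ and $\Delta=\operatorname{diag}(e^{k\mu_i})$. We have
$$\Delta\Xi\Delta=e^{-k\lambda_d}\Delta\widetilde H\Delta+e^{\kappa k}\Pi.$$
The first summand is tempered. Its upper-left $j\times j$ block is that of $\widetilde H$, which has a tempered inverse by (c). The Schur complement of this block in $\Delta\Xi\Delta$ is $e^{\kappa k}\mathrm{Id}$ plus a tempered matrix. Thus $|\det(\Delta\Xi\Delta)|\ge1$ for large $k$, and so $(\det\widetilde T)^2\le Ce^{d\kappa k}(\det\Delta)^2$.

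Since $\kappa$ is arbitrary, $\operatorname{vol}\mathcal C\le e^{k\sum_i\mu_i+o(k)}$. Comparing with (4) gives $R\ge e^{k\Gamma-o(k)}$.

*Upper bound.* Let $P_k=\Lambda^{-k}Q_k\circ\alpha_k$. For a target $f$, extend $f\circ\psi_k^{-1}$ to a $C$-Lipschitz map $g$ on $\mathbb R^d$. Then
$$f=g\circ P_k\circ\phi_k\quad\text{on }K.\tag{5}$$
Fix a cube containing the unit neighbourhood of every $\psi_k(K)$. Interpolate $g$ on a grid in this cube, and precompose with the coordinatewise projection onto the cube. This gives a map $\tilde g$ with $C\epsilon^{-d}$ pieces that is within $\epsilon/2$ of $g$ on the cube. If $2\lambda_1<\lambda_d$, then $q=1$ and $P_k$ is affine, so $\tilde g\circ P_k$ proves the second claim.

In general, fix $\kappa>0$. Let $W$ be the union of the dyadic cubes of side $2^{-l}\asymp e^{k(\lambda_d/2-\kappa)}$ that meet $\phi_k(K)$. The set $\alpha_k(W)$ lies in an exponentially small ball about $0$, on which $\|DQ_k-\mathrm{Id}\|\le\frac12$. So $Q_k\circ\alpha_k$ is injective on $W$, with Jacobian at least $e^{-o(k)}$. Its $i$-th component on $W$ is at most $C\max\{e^{k\lambda_i},e^{k\lambda_d/2}\}$ in modulus. Hence $\operatorname{vol}W\le e^{k\Gamma+dk\lambda_d/2+o(k)}$, and $W$ has at most $e^{k(\Gamma+d\kappa)+o(k)}$ cubes.

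Since $\sup_I\|D^2P_k\|\le e^{-k\lambda_d+o(k)}$, Lemma B.3(i) approximates $P_k$ on $W$ with error $e^{-2\kappa k+o(k)}$. For large $k$, composing this approximant with $\tilde g$ fits $f$ with $e^{k(\Gamma+d\kappa)+o(k)}$ pieces. Let $\kappa\to0$. ∎

**Proof of Theorem 3.4.** By Jackson's theorem, the map $g$ in (5) is within $\epsilon/2$, on the fixed cube, of a polynomial $p$ of degree at most $C/\epsilon$. The polynomial $p\circ P_k$ has degree at most $Cq/\epsilon$ and coefficients at most $e^{C(\epsilon)k}$. Lemma B.3(ii) gives both upper bounds.

A sigmoid head of size $B$ is $dB4^B$-Lipschitz, while $\phi_k(K)$ has diameter at most $e^{k\lambda_1+o(k)}$. So (2) forces $B\ge ck$. ∎

### B.2 The Chaotic Phase

The first lemma uses the two-point Lyapunov function of Baxendale and Stroock [2].

**Lemma B.4 (Pairs Separate).** Suppose $\lambda_1>0$. There are $\gamma>0$ and $n_0$ with the following property. For each multiple $n$ of $n_0$ there are $r_0,C>0$ such that, for every finite set $\mathcal T$ of consecutive multiples of $n$,
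$$\mathbb E\operatorname{vol}\big\{(x,y)\in K^2:\ |\phi_t(x)-\phi_t(y)|\le r_0\ \text{for all }t\in\mathcal T\big\}\le Ce^{-\gamma n\#\mathcal T}.$$

*Proof.* Let $a_n(x)=\mathbb E\log\|J_n(x)\|$. The functions $a_n/n$ are uniformly bounded on $\mathbb B$ and converge pointwise to $\lambda_1$.

Fix $x\in\mathbb B$ and a unit vector $v$. Given $z_1$, the vector $A_1v$ is Gaussian with covariance at least $s^2(1+s^2d)^{-1}\mathrm{Id}$. For such a Gaussian $\xi$ and a fixed matrix $N$, projection on the top singular vector gives $\mathbb E\log|N\xi|\ge\log\|N\|-C$. Hence
$$\mathbb E\log|J_{n+1}(x)v|\ge\mathbb E\,a_n(x_1)-C.$$
As $x$ ranges over $\mathbb B$, the densities of $x_1$ are dominated by one integrable function. So the right side tends to infinity uniformly. Choose $n_0$ with $\mathbb E\log|J_{n_0}(x)v|\ge1$ for all $x$ and $v$.

By (1), a small $\theta\in(0,1)$ satisfies $\mathbb E|J_{n_0}(x)v|^{-\theta}\le1-\theta+C\theta^2\le e^{-\theta/2}$. By the Markov property, $\mathbb E|J_n(x)v|^{-\theta}\le e^{-\theta n/(2n_0)}$ for multiples $n$ of $n_0$. Put $\gamma=\theta/(3n_0)$ and $Y_t=|\phi_t(x)-\phi_t(y)|^{-\theta}$. Dominated convergence, using (1), and compactness give $r_0>0$ such that for $x,y\in\mathbb B$
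$$\mathbb EY_n\le e^{-\gamma n}Y_0\ \text{ if }0<|x-y|\le r_0,\qquad\mathbb EY_n\le C\ \text{ if }|x-y|>r_0.$$
Together these give $\mathbb EY_t\le Y_0+C$ at all multiples $t$ of $n$.

Now iterate the first inequality along $\mathcal T$. Since $Y_t$ is bounded below, the pair stays $r_0$-close throughout $\mathcal T$ with probability at most $Ce^{-\gamma n\#\mathcal T}(Y_0+C)$. Finally, $Y_0$ is integrable over $K^2$. ∎

The bracket computation below is in the spirit of [5]. A tuple is *$a$-separated* if its points are at mutual distance at least $a$.

**Lemma B.5 (Blocks Randomize Tuples).** For each $m$, the following holds for all large $n$. Given $a,p>0$, there are a constant $C$ and an event $\mathcal G$, determined by the first $n$ layers, with $\mathbb P(\mathcal G)\ge1-p$ and
$$\mathbb P\big(\mathcal G,\ (\phi_n(y_1),\dots,\phi_n(y_m))\in Z\big)\le C\operatorname{vol}Z$$
for every $a$-separated $y\in I^m$ and every Borel set $Z\subset\mathbb R^{dm}$.

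*Proof.* Fix a tuple $y$ of distinct points. Let $\rho_n$ be the maximal rank of the derivative of the map from the parameters of $n$ layers to the image tuple. By analyticity this rank is attained almost everywhere. Layers with invertible matrices are local diffeomorphisms, so $\rho_n$ is nondecreasing.

We claim that $\rho_{n+2}=\rho_n$ implies $\rho_n=dm$. Near generic parameters, the first $n$ layers sweep out a submanifold of tuples of dimension $\rho_n$. Let $\Sigma$ be its image under a generic affine map $(A_{n+1},b_{n+1})$, and fix an invertible $A_{n+2}$. Let $\mathfrak g$ be the Lie algebra of vector fields on $\mathbb R^d$ whose simultaneous action on the $m$ points is tangent to $\Sigma$.

Since the rank does not increase, varying $(A_{n+1},b_{n+1})$ shows that $\mathfrak g$ contains all affine fields. Varying $b_{n+2}$ shows that it contains
$$\sigma'(z_i)^{-1}\partial_i=(2+e^{z_i}+e^{-z_i})\partial_i$$
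for each coordinate $z_i$. Bracketing with $\partial_i$ and taking a linear combination gives $e^{z_i}\partial_i\in\mathfrak g$. For $i'\ne i$,
$$[z_{i'}\partial_i,\ z_{i'}^le^{z_i}\partial_i]=z_{i'}^{l+1}e^{z_i}\partial_i,$$
so all these fields lie in $\mathfrak g$. By genericity, $\Sigma$ contains a tuple whose points differ in every coordinate. There the fields span $\mathbb R^{dm}$, by the Vandermonde determinant. This proves the claim, and hence $\rho_{2dm}=dm$.

Next we treat all tuples at once. Take $dm+1$ consecutive blocks of $2dm$ layers with invertible matrices, and let $P$ be the number of parameters in a block. Consider the definable set of pairs consisting of a tuple of distinct points and a parameter choice for which every block has deficient rank at its incoming tuple. By (F3), its dimension is at most
$$dm+(dm+1)(P-1)<(dm+1)P.$$
Its projection to parameter space is therefore null. If one block has full rank, so does the whole composition. So for $n\ge2dm(dm+1)$, at almost every parameter the map to image tuples is a submersion for every tuple of distinct points.

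Let $\mathcal G$ be a compact set of such parameters with probability at least $1-p$. The required bound holds locally, by the implicit function theorem and the boundedness of the Gaussian density. Compactness of $\mathcal G$ and of the set of $a$-separated tuples makes it uniform. ∎

The point of the next lemma is that $c$ does not depend on $L$.

**Lemma B.6 (Features Avoid Small Sets).** Suppose $\lambda_1>0$. There is $c>0$ with the following property. Let $L>0$, and let $\mathcal Z_k$ be deterministic families of at most $e^{Lk}$ Borel sets, each of volume at most $e^{-k/4}$. Almost surely, for large $k$,
$$\operatorname{vol}\big(K\cap\phi_k^{-1}(Z)\big)\le e^{-ck}\qquad\text{for all }Z\in\mathcal Z_k.$$

*Proof.* Fix $\beta\in(0,\frac12)$ with $\beta d\,\mathbb E\log(1/\ell_1)<\frac18$, and put $c=\min\{\frac1{32},\frac{\gamma\beta}8\}$. Given $L$, choose in order:

1. an integer $m>16(L+1)$;
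2. a multiple $n$ of $n_0$, large enough for Lemma B.5, with $2^{d+1}m\le e^{\gamma n/4}$;
3. a partition of $I$ into $N$ congruent cubes of side $a$ and diameter at most $r_0$;
4. $p>0$ with $N^{2p}\le2$, and the corresponding event $\mathcal G$.

Let $\mathcal T$ be the set of multiples of $n$ in $[(1-\beta)k,\,k-n]$. Call $t\in\mathcal T$ *good* if the layers $t+1,\dots,t+n$ satisfy $\mathcal G$. The *itinerary* of $x\in K$ lists the cubes containing $\phi_t(x)$ for $t\in\mathcal T$. Almost surely, for large $k$, the following hold.

- (i) At most $2p\#\mathcal T$ times in $\mathcal T$ are not good.
- (ii) The pairs in $K^2$ with equal itineraries have volume at most $e^{-3\gamma\beta k/4}$.
- (iii) For each good $t$ and each $Z\in\mathcal Z_k$, the tuples in $(K\cap\phi_k^{-1}(Z))^m$ that are $a$-separated at time $t$ have volume at most $e^{(L+1-m/8)k}$.

Statement (i) is the strong law of large numbers. Statement (ii) follows from Lemma B.4, Markov's inequality and the Borel–Cantelli lemma.

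For (iii), let $Z'\subset I$ be the preimage of $Z$ under the layers $t+n+1,\dots,k$. By (1), the choice of $\beta$ and the strong law, eventually $\operatorname{vol}Z'\le e^{-k/8}$ for all $t$ and $Z$. Condition on all layers except $t+1,\dots,t+n$, and apply Lemma B.5 to $(Z')^m$. The volume in (iii), restricted to the event that $t$ is good and $\operatorname{vol}Z'\le e^{-k/8}$, then has expectation at most $Ce^{-mk/8}$. Markov's inequality and a union bound over $t$ and $Z$ give failure probability at most $Cke^{-k}$, which is summable.

Now suppose that $Y=K\cap\phi_k^{-1}(Z)$ has volume greater than $e^{-ck}$. Call a cube *heavy at time $t$* if the points of $Y$ that visit it at time $t$ have volume at least $e^{-2ck}$. Among any $2^dm$ cubes, some $m$ are at mutual distance at least $a$. If these were heavy at a good time, the volume in (iii) would be at least $e^{-2cmk}\ge e^{-mk/16}$, contrary to the choice of $m$. So each good time has fewer than $2^dm$ heavy cubes.

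The points of $Y$ that visit a non-heavy cube at some time in $\mathcal T$ have volume at most $kNe^{-2ck}\le\frac12\operatorname{vol}Y$. By (i), the remaining points have at most
$$(2^dm)^{\#\mathcal T}N^{2p\#\mathcal T}\le e^{\gamma\beta k/4}$$
itineraries. By the Cauchy–Schwarz inequality, the pairs with equal itineraries have volume at least $\frac14e^{-2ck-\gamma\beta k/4}\ge\frac14e^{-\gamma\beta k/2}$. This contradicts (ii) for large $k$. ∎

Call $X\subset I$ a *separator* if it meets every line segment from $\phi_k(K_0)$ to $\phi_k(\partial K)$.

**Lemma B.7 (Separators Need Many Charts).** Suppose $\lambda_1>0$. There are $r\in\mathbb N$ and $c'>0$ such that, almost surely for large $k$, covering any separator takes at least $\operatorname{vol}(K_0)\,e^{c'k}$ $r$-charts.

*Proof.* For fixed $y\in(0,1)^d$, the law of $S_i^{-1}(y)=A_i^{-1}(\sigma^{-1}\bullet y-b_i)$ is invariant under sign changes of the coordinates. So $S_i^{-1}(y)$ lies in $(0,1)^d$ with probability at most $2^{-d}$. Following $y$ backward through the layers and integrating over $y$ gives
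$$\mathbb E\operatorname{vol}\phi_k(K)\le2^{-d(k-1)}.$$
Hence, almost surely for large $k$, the set $\phi_k(K)$ contains no ball of radius $\delta\triangleq e^{-k/2}$. Every point of $\phi_k(K_0)$ is then within $\delta$ of $\phi_k(\partial K)$, and therefore within $\delta$ of every separator.

Take $c$ from Lemma B.6 and fix $r>d/c$. Divide the domain of an $r$-chart into $O(\delta^{-(d-1)/r})$ cubes of side at most $\delta^{1/r}$, and rescale each to $[-\frac12,\frac12]^{d-1}$. By Taylor's theorem, each restriction is within $C\delta$ of a polynomial map of degree less than $r$ with coefficients in $[-1,1]\cap\delta\mathbb Z$.

There are at most $e^{Lk}$ such maps, where $L=L(d,r)$. They are uniformly Lipschitz, so the $(C+1)\delta$-neighbourhoods of their images have volume $O(\delta)\le e^{-k/4}$. Apply Lemma B.6 to these neighbourhoods. Simultaneously for all $r$-charts, the points $x\in K$ with $\phi_k(x)$ within $\delta$ of the chart's image have volume at most
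$$C\delta^{-(d-1)/r}e^{-ck}\le e^{-ck/2}.$$
For a cover of a separator, these sets of points must cover $K_0$. Take $c'=c/2$. ∎

**Proof of Theorem 3.5.** For the lower bounds, let $h$ fit the identity. In each case we exhibit a separator and apply Lemma B.7.

*Pieces.* Suppose $h$ has $R$ pieces. Choose $\theta$ within $\eta/2$ of $\frac12$ such that none of the $R$ affine maps has constant norm $\theta$. By (2), $I\cap\{|h|=\theta\}$ is a separator. It lies in $R$ proper quadrics, so by (F1) it is covered by $O(R)$ charts. Thus $R\ge e^{ck}$.

*Width.* For a sigmoid head, $|h|^2$ is analytic, and it is nonconstant by (2). So the separator $I\cap\{|h|=\frac12\}$ has dimension less than $d$. For each fixed width these sets belong to one definable family. By (F2), that width fails for all large $k$.

*Size.* Suppose $h$ has size $B$, and choose $T=O_\epsilon(B)$ with $\sqrt d\,B2^Be^{-T}<\eta/2$. Since $\sigma$ is bounded and holomorphic on the strip $|\operatorname{Im}t|\le\pi/2$, Bernstein's theorem gives a polynomial of degree $O(T^2)$ within $e^{-T}$ of $\sigma$ on $[-T,T]$. Replace $\sigma$ by this polynomial on $[-T,T]$, by $0$ to its left and by $1$ to its right.

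The resulting map $\tilde h$ is within $\eta/2$ of $h$. It is a polynomial of degree $O(T^2)$ on each of the at most $(2B+1)^d$ open cells cut out by at most $2B$ hyperplanes. Choose $\theta$ within $\eta/2$ of $\frac12$ such that none of these polynomials has constant norm $\theta$. By (2), a segment from $\phi_k(K_0)$ to $\phi_k(\partial K)$ either meets one of the hyperplanes or crosses $\{|\tilde h|=\theta\}$ inside one cell. So some separator lies in the zero set of a nonzero polynomial of degree $O_\epsilon(B^{d+2})$. By (F1), $B\ge e^{ck}$.

*Upper bounds.* By (1) and the strong law, for large $k$ and every target $f$, the map $f\circ\phi_k^{-1}$ has an $e^{Ck}$-Lipschitz extension to $I$. Grid interpolation fits $f$ with $e^{Ck}$ pieces. Jackson's theorem gives an approximating polynomial of degree $D\le e^{Ck}$. It is bounded by $e^{Ck}$ on $I$, so its coefficients are at most $e^{C(D+k)}$. Lemma B.3(ii) then gives a sigmoid head of size $e^{Ck}$. ∎

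### B.3 The Exponents

**Proof of Proposition 3.6.** All constants in this proof are absolute.

For a uniformly random unit vector $v$ and a fixed matrix $N$, the difference $\mathbb E\log|Nv|-\log\|N\|$ is bounded in terms of $d$. So $\lambda_1$ and $-\lambda_d$ are the long-run averages of the expected one-step logarithmic growth of an independent uniform vector under $M_k$ and $M_k^{-\top}$, respectively.

Condition on the current point $x$ and the current unit vector $v$. Write $A,b,z,M$ for the data of the next layer. Put $\tau^2=1+s^2|x|^2$ and $\bar\tau^2=1+s^2d$, so that $1\le\tau^2\le\bar\tau^2\le2d$.

*The top exponent.* Since $\sigma'\le\frac14$, we have $\mathbb E|Mv|^2\le s^2d/16$. Jensen's inequality gives the upper bound.

For the lower bound, write $Av=\mu z+\varsigma g$, with $g$ standard Gaussian and independent of $z$. Then
$$\varsigma^2=s^2\big(1-s^2\langle x,v\rangle^2/\tau^2\big),\qquad\text{so}\qquad\varsigma\ge s\max\{1/\bar\tau,\ \operatorname{dist}(v,\mathbb Rx)\}.\tag{6}$$
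Let $\zeta^2=\mu^2+\varsigma^2\le s^2$ and $X=\zeta\sqrt{d/\tau}$. The density of $z_i$ is at most $1/\tau$, so $\mathbb E|Mv|^2\le CX^2$.

For each sign, the events $\{1\le|z_i|\le2,\ \pm(Av)_i\ge\zeta\}$ are independent over $i$ and have probability at least $c/\tau$. By Chernoff's bound, outside an event $\mathcal N$ of probability at most $2e^{-c\sqrt d}$, the positive and negative parts of $Mv$ both have norm at least $cX$. Using only the first coordinate of $Mv$ shows that the negative part of $\log(|Mv|/X)$ has $L^2$ norm $O(\sqrt d)$. The Cauchy–Schwarz inequality on $\mathcal N$ therefore gives
$$\mathbb E\log|Mv|\ge\log X-C\ge\log\varsigma+\tfrac12\log(d/\bar\tau)-C.\tag{7}$$

The next point $x'=\sigma\bullet z$ has positive coordinates. So off $\mathcal N$ we have $\operatorname{dist}(Mv,\mathbb Rx')\ge cX$. By (6), the next value $\varsigma'$ of $\varsigma$ satisfies
$$\mathbb E\log(\varsigma'/s)\ge-C-\mathbb E\log^+(|Mv|/X)-\mathbb P(\mathcal N)\log\bar\tau\ge-C.$$
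Inserting this into (7) at every step after the first gives $\lambda_1\ge\log s+\frac12\log(d/\bar\tau)-C$, as claimed.

*The bottom exponent.* Now let $s^2d\le16$, so that $\lambda_1=\log(s\sqrt d)+O(1)$. The vector $A^{-\top}v$ has a uniformly distributed direction $\theta$. Its length is distributed as $1/(s|g_1|)$, the reciprocal of the distance from one column of $A$ to the span of the others. Thus $\mathbb E\log|A^{-\top}v|=-\log s+O(1)$.

The factor $\operatorname{diag}(\sigma'\bullet z)^{-1}$ stretches $\theta$ by at least $4$. By the Jensen and Cauchy–Schwarz inequalities, its expected logarithmic stretch is at most
$$\tfrac12\log\Big(16\,d\,(\mathbb E\theta_1^4)^{1/2}(\mathbb Ee^{4|z_1|})^{1/2}\Big)\le C,$$
because $\mathbb E\theta_1^4\le3/d^2$ and $\tau^2\le17$. Hence $\lambda_d=\log s+O(1)$ and $2\lambda_1-\lambda_d=\log(sd)+O(1)$.

*The sum.* The variable $|\det A|$ is distributed as $s^d$ times a product of independent chi variables with $1,\dots,d$ degrees of freedom. Also $\mathbb E\log\sigma'(z_i)=O(1)$. So $\sum_i\lambda_i=d\log(s\sqrt d)+O(d)$. The estimate for $\Gamma$ now follows from
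$$\max\Big\{\sum_i\lambda_i-\frac{d\lambda_d}2,\ 0\Big\}\ \le\ \Gamma\ \le\ d\max\Big\{\lambda_1-\frac{\lambda_d}2,\ 0\Big\}.\qquad∎$$
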